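\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,fullpage}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\EE{\mathbb{E}}
\def\cf{\mathcal{F}}
\def\ch{\mathcal{H}}
\def\cq{\mathcal{Q}}
\def\cm{\mathcal{M}}
\def\one{\mathbf{1}}

\begin{document}

\title{A financial market with a price floor and a vanishing delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a market where the risky asset is an arithmetic Brownian motion reflected at a floor. The reflection is a singular drift, so there is arbitrage and no risk neutral measure. A trader with exponential utility chooses the number of shares from information which is at least $\theta>0$ old, and we let $\theta$ go to $0$.\newline
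If the price starts above the floor, we show that the certainty equivalent is asymptotic to $j/\theta$ with $j>0$. We also show that the indifference prices of a class of bounded claims, including European and Asian puts, converge to a linear pricing rule. Under this rule the price is a martingale which is absorbed at the floor when an auxiliary Brownian motion hits a square root boundary. Both $j$ and the martingale are explicit in terms of one universal constant $\kappa$. This constant is a minimal entropy rate, and we prove that $1/32\le\kappa<1/2$.\newline
For comparison we treat the arithmetic Brownian version of the market of Agram \& \O ksendal \cite{AO}, where local time accrues at a level that can be crossed. If we start off that level, the certainty equivalent has the exact order $\theta^{-1/2}$, and the prices converge to the Bachelier prices.
\end{abstract}

\section{Introduction}

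A singular term in the drift of a Brownian price produces arbitrage, see Karatzas \& Shreve \cite{KS} (Appendix B). Jarrow \& Protter \cite{JP} show how such a term arises when a large trader supports the price at a floor. Reflected prices have nevertheless been used for valuing options, for example by Veestraeten \cite{V}. Buckner \textit{et al} \cite{BDH} prove that the reflected geometric Brownian model has neither a risk neutral measure nor a num\'eraire portfolio, and that published option formulas for it violate the classical bounds.

Agram \& \O ksendal \cite{AO} proposed a delay $\theta>0$ in the trader's information as the remedy for a singular drift. For a jump diffusion with a local time in the drift they obtain a finite logarithmic value, which in the Brownian case grows like $\theta^{-1/2}$. This leaves two questions. How much is the arbitrage at a floor worth to a fast trader? And does the delay restore a theory of option prices? To answer them we change their setting in two ways:\\
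First, we delay the \emph{number of shares}. In \cite{AO} the delayed control is the fraction of current wealth held in the stock, and keeping that fraction requires knowledge of the current price.\\
Second, we consider a true floor. In the Brownian case of \cite{AO} the local time accrues at a level which the driving process crosses freely. We will see that the two cases have different orders of magnitude.

The martingale condition for delayed information is due to Kabanov \& Stricker \cite{KaS}, and in continuous time to Cuchiero \textit{et al} \cite{CKT}. The work closest to ours is Bank \& Dolinsky \cite{BD}. They treat the Bachelier model, which has no arbitrage, and show that for risk aversion of order $1/\theta$ the indifference prices converge to a control problem with a quadratic penalty on the volatility. Beiglb\"ock \& Zona \cite{BZ} interpret this penalty as a specific entropy. Dolinsky \cite{D1,D2} solves the delayed problem for Gaussian prices. A vanishing friction, namely transaction costs, was used for pricing under price limits by Ban \textit{et al} \cite{BCK}. The new phenomenon below is a layer of width $\sqrt\theta$ at the floor, which changes the leading term of the value and the limiting prices.

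Our market has two assets:
\begin{itemize}
\item A bank account with interest rate $0$.
\item A stock whose price, measured from the floor, is
\begin{equation}\label{floor}
S(t)=x+\mu t+B(t)+L(t)\ge0;\quad t\in[0,1].
\end{equation}
\end{itemize}
Here $x>0$ and $\mu\in\mathbb R$ are constants, and $B$ is a Brownian motion with filtration $\{\cf_t\}$. The process $L$ is continuous and nondecreasing, starts at $0$, and increases only when $S=0$. Without delay, holding $\one_{\{S(t)=0\}}$ shares earns $L(1)$ at no risk.

Let $\mathcal A_\theta$ be the set of portfolios $u=\sum_i u_i\one_{(t_i,t_{i+1}]}$, where $(t_i)$ is a finite deterministic partition of $[0,1]$ and $u_i$ is bounded and $\cf_{(t_i-\theta)^+}$-measurable. By a \emph{claim} we mean a bounded function $F$ on $C[0,1]$ which is uniformly continuous for the norm
\[
|\omega|_*=|\omega(1)|+\int_0^1|\omega(t)|dt.
\]
Since $S\ge0$, this covers European and Asian puts.

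\begin{problem}\label{prob}
Define the certainty equivalent of the seller of a claim $F$ by
\[
V_\theta(F)=\sup_{u\in\mathcal A_\theta}\Big\{-\ln\EE\Big[\exp\Big(F(S)-\int_0^1u(t)dS(t)\Big)\Big]\Big\}.
\]
Find the behaviour, as $\theta\to0$, of the value $V_\theta=V_\theta(0)$ and of the indifference price $\pi_\theta(F)=V_\theta-V_\theta(F)$.
\end{problem}

\noindent We obtain the following answer.\\
Let $\kappa\in[\frac1{32},\frac12)$ be the constant of Definition \ref{defk}. Let $W$ be a Brownian motion, let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $g_i(z)=\EE[((z+W(1))^-)^i]$. Define $a>0$, $c\in(0,1)$ and $k>-a$ by
\begin{equation}\label{const}
\frac{a\Phi(a)}{\varphi(a)}=\frac{2\kappa}{1-2\kappa},\qquad c=\frac{2\kappa}{\Phi(a)},\qquad k+cg_1(k)=x,
\end{equation}
and put
\begin{equation}\label{Mstar}
\begin{split}
Y(t)&=k+W(t),\qquad \tau^*=\inf\{t<1:Y(t)\le-a\sqrt{1-t}\}\wedge1,\\
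M^*(t)&=\EE\big[Y(1)\one_{\{\tau^*=1\}}\,\big|\,W(s),s\le t\big].
\end{split}
\end{equation}
Then for every claim $F$ we have (Theorem \ref{main2})
\begin{equation}\label{answer}
\theta V_\theta\to j(x):=\tfrac12\big(cg_2(k)-c^2g_1(k)^2\big)>0,\qquad \pi_\theta(F)\to\EE[F(M^*)].
\end{equation}
Thus a vanishing delay selects one martingale model in a market which has no martingale measure. We also find the limit for positions of size $1/\theta$ in the claim (Theorem \ref{main1}). Finally, if the local time accrues at a level that can be crossed, and we start off that level, then $V_\theta$ has the exact order $\theta^{-1/2}$ and the singular drift disappears from the limiting prices (Theorem \ref{main3}).

\begin{remark}
The normalisation is a choice of units. For volatility $\sigma$, horizon $T$ and risk aversion $\gamma$, the value is asymptotic to $\frac{T}{\gamma\theta}j\big(\frac{x}{\sigma\sqrt T}\big)$, and the limiting prices depend on neither $\mu$ nor $\gamma$. The proofs do use arithmetic prices without jumps, and exponential utility. We have no closed form for $\kappa$.
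\end{remark}

\section{Preliminaries}

Put $n=1/\theta$, which need not be an integer, and pass to the price $S_t=\sqrt n\,S(t/n)$, $t\in[0,n]$. It starts at $x\sqrt n$ and has drift $\mu/\sqrt n$, and the delay is now $1$. We write time as a subscript on this scale, and we return to the original scale by
\[
X^{(n)}(t)=X_{nt}/\sqrt n;\quad t\in[0,1].
\]
Processes and filtrations are extended to $t<0$ by their values at $0$. We put $\|b\|_t^2=\EE\int_0^tb_s^2ds$. The letter $C$ denotes constants which may change from line to line.

If $N$ is a square integrable martingale, the orthogonality of its increments gives
\begin{equation}\label{mart}
\int_0^n\EE[(N_t-N_{t-s})^2]dt\le s\,\EE[(N_n-N_0)^2];\quad s>0.
\end{equation}

\subsection{Entropy and drift}

Let $S$ be the coordinate process on $\Omega=C([0,\infty),[0,\infty))$, with filtration $\{\cf_t\}$. Let $P_\nu$ be the law of driftless reflected Brownian motion with initial distribution $\nu$. If $Q$ has initial distribution $\nu$, we write $H_t(Q)$ for the relative entropy of $Q$ with respect to $P_\nu$ on $\cf_t$. For a process $X$ we write $H_t(X)$ for $H_t$ of its law.

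We say that an adapted process $X\ge0$ on some filtered space is \emph{reflected with drift $b$} if
\[
X_t=X_0+W_t+\int_0^tb_sds+L_t,
\]
where $W$ is a Brownian motion in that filtration, $b$ is progressive, and $L$ is the reflection term as in \eqref{floor}. By Skorokhod's formula,
\begin{equation}\label{sko}
\max\Big(L_t-L_s,\ \tfrac12\sup_{s\le r\le t}|X_r-X_s|\Big)\le\sup_{s\le r\le t}|W_r-W_s|+\int_s^t|b_r|dr.
\end{equation}

\begin{lemma}\label{ent}
(i) If $X$ is reflected with drift $b$, then $H_t(X)\le\frac12\|b\|_t^2$.\newline
(ii) If $H_n(Q)<\infty$, then under $Q$, in its own augmented filtration, $S$ is reflected with a drift $b$ such that $H_t(Q)=\frac12\|b\|_t^2$ for $t\le n$. Every $Q$-martingale on $[0,n]$ has the form $M_0+\int\eta\,dW$.\newline
(iii) In the setting of (ii), let $\rho\le t\le n$ be a stopping time and let $\xi\in L^1(Q)$ be $\cf_t$-measurable. Then
\[
\EE_Q[\xi|\cf_\rho]\le\ln\EE_{P_\nu}[e^\xi|\cf_\rho]+\tfrac12\EE_Q\Big[\int_\rho^tb_s^2ds\Big|\cf_\rho\Big].
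\]
The same statements hold without reflection, relative to Wiener measure.
\end{lemma}

These facts are classical for Wiener measure, and Skorokhod's map carries them over to $P_\nu$. See F\"ollmer \cite{F} and Lehec \cite{L} for the entropy formulas, and Jacod \& Shiryaev \cite{JS} (Theorem III.5.24) for the representation. Part (iii) is the entropy inequality for the conditional laws.

\subsection{Delayed martingale laws}

\begin{definition}
We let $\cq(y,n)$ be the set of laws $Q$ with $S_0=y$ and $H_n(Q)<\infty$ such that
\begin{equation}\label{dm}
\EE_Q[S_t-S_s|\cf_{s-1}]=0
\end{equation}
for all $0\le s\le t\le n$.
\end{definition}

By continuity of $S$ and Blumenthal's law, \eqref{dm} also holds in the augmented filtration. By \eqref{sko} and approximation, it implies
\begin{equation}\label{dm2}
\EE_Q\Big[\int_0^nu_tdS_t\Big]=0
\end{equation}
whenever $u$ is continuous, $u_t$ is $\cf_{t-1}$-measurable and $\sup|u|\in L^2(Q)$. The next result is a continuous time form of the duality in \cite{BD}. It is proved in the Appendix.

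\begin{lemma}\label{dual}
Let $P$ be the law of the rescaled price on $[0,n]$. For bounded measurable $F$,
\begin{equation}\label{dualf}
V_\theta(F)=\inf_{Q\in\cq(x\sqrt n,n)}\big\{H(Q|P)-\EE_Q[F(S^{(n)})]\big\},
\end{equation}
and the infimum is attained if it is finite.
\end{lemma}

By Girsanov's theorem $H(Q|P)=\frac12\|b-\mu/\sqrt n\|_n^2$. Hence
\begin{equation}\label{mu}
|H(Q|P)^{1/2}-H_n(Q)^{1/2}|\le|\mu|.
\end{equation}

\section{The cost of holding the price at the floor}

Under a law satisfying \eqref{dm}, the forecast $\EE[S_{t+1}|\cf_t]$ is a nonnegative martingale. Once it is near the floor it therefore stays near the floor with high probability. The following constant measures what this costs.

\begin{definition}\label{defk}
A \emph{stationary regime} is a shift invariant law $R$ on $\Omega$ with $\EE_R[S_0^2]<\infty$ which satisfies \eqref{dm} for all $1\le s\le t$. We put
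\[
h(R)=\sup_{t>0}\frac{H_t(R)}t,\qquad\kappa=\inf\{h(R):R\text{ is a stationary regime}\}.
\]
\end{definition}

\begin{lemma}\label{kappa}
We have $\frac1{32}\le\kappa<\frac12$. If $h(R)<\infty$, then $S_0$ has a bounded density under $R$.
\end{lemma}

\noindent{Proof.}\quad \emph{The lower bound.} Let $\lambda=\sqrt{2h(R)}<\infty$. The drift of $R$ satisfies $\EE\int_0^t|b_r|dr\le\lambda t$. Fix $s\ge0$, $\epsilon>0$ and an $\cf_s$-measurable $m$. Let $\Psi(0)=0$ and let $\Psi'(z)$ be the length of $[0,z]\cap[m-\epsilon,m+\epsilon]$. Since $\Psi'(0)=0$ and $0\le\Psi'\le2\epsilon$, the It\^o formula for $\Psi(S)$ on $[s,t]$ gives
\[
\tfrac12\int_s^tR(|S_r-m|\le\epsilon)dr\le2\epsilon\,\EE[S_0]+2\epsilon\lambda t.
\]
Take $m$ constant and let $t\to\infty$. Then we see that $S_0$ has a density bounded by $2\lambda$, so that $\lambda>0$.

By \eqref{dm}, $M_t=\EE[S_{t+1}|\cf_t]$ is a martingale, and it is bounded in $L^2$. Taking $m=M_s$ we get, by Fatou's lemma,
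\[
\liminf_{t\to\infty}\frac1t\int_s^t\EE|S_r-M_s|dr\ge\int_0^\infty(1-4\lambda\epsilon)^+d\epsilon=\frac1{8\lambda}.
\]
On the other hand $S_r-M_r$ has mean $0$, and it is at most $\EE[\int_r^{r+1}|b_v|dv|\cf_r]$ because $L$ is nondecreasing. So the left side is at most $2\lambda+\sup_{r\ge s}\EE|M_r-M_s|$. Letting $s\to\infty$ gives $\lambda^2\ge1/16$, i.e. $h(R)\ge1/32$.

\emph{The upper bound.} Let $W$ be a two-sided Brownian motion with $W_0=0$, and put
\[
Z_t=W_t-\int_{t-1}^tW_sds,\qquad\text{so that}\quad dZ_t=dW_t+b_tdt,\quad b_t=W_{t-1}-W_t.
\]
The process $Z$ is stationary, and $Z_t$ depends only on the increments of $W$ in $[t-1,t]$. Hence the law $R$ of $|Z|$ is a stationary regime. Let $\mathcal S_t=\sigma(|Z_s|;-\infty<s\le t)$. By Tanaka's formula and the innovation theorem, $|Z|$ is reflected in this filtration with drift $\hat b_t=\EE[\mathrm{sgn}(Z_t)b_t|\mathcal S_t]$. Therefore
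\[
h(R)\le\tfrac12\EE[\hat b_1^2]\le\tfrac12\EE[b_1^2]=\tfrac12.
\]
The second inequality is strict unless $|b_1|=|W_1|$ is $\mathcal S_1$-measurable.

To exclude this, condition on $(W_s)_{s\le0}$. On $[0,1]$, $Z_t$ is then $W_t-\int_0^tW_sds$ plus a known $C^1$ function. So its law is equivalent to that of a Brownian motion started at $Z_0$, see Hitsuda \cite{H}. Solving for $W$ gives
\[
W_1=Z_1+\int_0^1e^{1-s}Z_sds+\text{a known constant}.
\]
Given the modulus of a Brownian motion, the signs of its completed excursions are independent and fair. With positive probability there are infinitely many of them in $[0,1]$, and then the conditional law of the right side is not carried by two points. This property depends only on the null sets. Hence $|W_1|$ is not $\mathcal S_1$-measurable.
\fproof

\noindent We next show that a regime can be entered from a given point without breaking \eqref{dm}. For $0<\delta\le\frac12$ we put $r=1-\delta$ and
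\[
\overline X_t=\frac1r\int_{t-r}^tX_sds,\qquad\text{so that}\quad\overline X'_t=\frac{X_t-X_{t-r}}r.
\]

\begin{lemma}\label{noise}
Let $W$ be a Brownian motion in a filtration $\{\ch_t\}$. There are a constant $K=K(\delta)$ and adapted processes $U,e$ such that
\[
U_0=0,\quad|U|\le K,\quad dU_t=dW_t+(e_t-\overline W'_t)dt,\quad\|e\|_t\le2\delta\sqrt t.
\]
Moreover, $\EE[U_t|\ch_{t-1}]=0$ for all $t$ and $\EE[e_t|\ch_{t-1}]=0$ for almost all $t$.
\end{lemma}

\noindent{Proof.}\quad On each block $[i\delta,(i+1)\delta)$ solve $dZ=dW+\zeta dt$, where $\zeta=-\delta\tan(\delta Z)$ and $Z_{i\delta}=0$. We have
\[
d(-\ln\cos(\delta Z))=-\zeta dW+\tfrac12(\delta^2-\zeta^2)dt.
\]
By localisation, $|Z|$ never reaches $\pi/(2\delta)$ and $\|\zeta\|_t\le\delta\sqrt t$. Put
\[
X=W+\int_0^\cdot\zeta_sds,\qquad U=X-\overline X,\qquad e=\zeta-\overline\zeta.
\]
The oscillation of $X$ on a block is at most $\pi/\delta$, so $U$ is bounded. Every block which meets $[t-r,t]$ starts after $t-1$. Hence $U_t$ and $e_t$ are odd functionals of the increments of $W$ in $[(t-1)^+,t]$, which gives the last statement.
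\fproof

\begin{lemma}\label{hold}
For every $\epsilon\in(0,1)$ there are $y_0>0$ and laws $Q^y$, $y\ge y_0$, measurable in $y$, such that for all $t>0$
\[
Q^y\in\cq(y,t),\qquad H_t(Q^y)\le(\kappa+\epsilon)t+C(y),
\]
where $C(\cdot)$ is locally bounded.
\end{lemma}

\noindent{Proof.}\quad Put $\delta=\epsilon/10$. Take a regime $R$ with $h(R)\le\kappa+\delta$, and let $Z_t=\sqrt r\,S_{t/r}$ under $R$. Then $Z$ is stationary, $H_t(Z)\le(\kappa+\delta)t/r$, and
\begin{equation}\label{short}
\EE[Z_t-Z_s|Z_v,v\le s-r]=0;\quad r\le s\le t.
\end{equation}
The shorter delay $r$ leaves the time $\delta$ for reaching $Z_0$. Let $y\ge\max(1,\EE[Z_0])$. Given $Z$, let $X^1$ on $[0,\delta]$ be a Brownian bridge from $y$ to $Z_0$ conditioned to stay positive, and let $X^1_t=Z_{t-\delta}$ for $t\ge\delta$. The conditioning event has probability $q=1-e^{-2yZ_0/\delta}\ge1-e^{-Z_0}$. Reflected and free Brownian motion agree on positive paths, so
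\[
H_\delta(X^1)=H\big(\mathrm{Law}(Z_0)\,|\,N(y,\delta)\big)+\EE[\ln(1/q)].
\]
This is finite and locally bounded in $y$, because $Z_0$ has a bounded density and a second moment. By the chain rule, $H_t(X^1)\le C(y)+(\kappa+\delta)t/r$.

Let $m(t)=\EE[X^1_t]$. It is constant for $t\ge\delta$. As $X^1$ has no reflection on $[0,\delta]$, Lemma \ref{ent} gives $\int m'(t)^2dt\le2H_\delta(X^1)$. A centred Gaussian variable of variance $v$ has conditional mean at most $\sqrt{2v\ln(1/q)}$ given an event of probability $q$. Applying this to the bridge we get
\[
m(t)\le y+c_0,\qquad c_0=\EE\big[\sqrt{-\ln(1-e^{-Z_0})}\,\big]<\infty.
\]
We compensate the mean on a rare second branch. Put
\[
X^2_t=\gamma(t)+U_t,\qquad\gamma(t)=\frac{y-(1-\delta)m(t)}\delta\ge y-\frac{c_0}\delta.
\]
Then $X^2_0=y$, and $X^2>0$ if $y\ge y_0$ with $y_0$ large. By \eqref{mart}, $\|e-\overline W'\|_t\le3\sqrt t$, so $H_t(X^2)\le C(y)+9t$. Define
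\[
Q^y=(1-\delta)\mathrm{Law}(X^1)+\delta\,\mathrm{Law}(X^2).
\]
The entropy bound follows by convexity. The mean of $S_t$ under $Q^y$ is $y$ for all $t$, which is \eqref{dm} for $s\le1$. For $s\ge1$ each branch satisfies \eqref{dm}, and hence so does the mixture. For $X^2$ this follows from Lemma \ref{noise}. For $X^1$ it follows from \eqref{short} at the times $s-\delta$ and $t-\delta$, since $X^1$ on $[0,s-1]$ is a function of $Z$ on $[0,s-1]$ and of independent noise.
\fproof

\section{The value when the delay goes to 0}

We now introduce the limiting problem. Let $\cm(x)$ be the class of continuous, nonnegative, square integrable martingales $M(t)$, $t\in[0,1]$, with $M(0)=x$. Each is given on some filtered space together with a Brownian motion $W$ in that filtration. Put
\begin{equation}\label{I}
I(M)=\tfrac12\EE\big[(M(\tau)-x-W(\tau))^2\big]+\kappa\,\EE[1-\tau],\qquad\tau=\inf\{t:M(t)=0\}\wedge1.
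\end{equation}
Up to time $\tau$ this is the penalty of \cite{BD}. After time $\tau$ that penalty would have the rate $\frac12$, and the floor lowers it to $\kappa$.

\subsection{The lower bound for the entropy}

Let $Q\in\cq(y,n)$ have drift $b$, and extend $Q$ by putting $b=0$ after time $n$. Define
\[
M_t=\EE[S_n|\cf_t]=\EE[S_{(t+1)\wedge n}|\cf_t],\qquad\beta_t=\EE\Big[\int_t^{t+1}|b_s|ds\Big|\cf_t\Big].
\]
Then $M$ is a continuous nonnegative martingale with $M_0=y$, and $\|\beta\|_n\le\|b\|_n$. Since $L$ is nondecreasing, and by \eqref{sko},
\begin{equation}\label{SM}
S_t-\beta_t\le M_t\le S_t+4+2\beta_t.
\end{equation}
In this subsection we fix a level $\ell$ with $10\le\ell<y$ and put
\[
\tau=\inf\{t:M_t\le\ell\}\wedge n,\qquad N_t=M_{t\wedge\tau}-y-W_{t\wedge\tau}.
\]
We estimate the drift before and after the time $\tau+2$ separately.

\begin{lemma}\label{far}
With an absolute constant $C$ we have
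\[
\EE[N_n^2]^{1/2}\le\sqrt{1+1/\ell}\;\|b\one_{[0,\tau+2]}\|_n+C\big(\sqrt\ell+\|b\|_n/\sqrt\ell\,\big).
\]
\end{lemma}

\noindent{Proof.}\quad Write $N=\int\eta\,dW$ and $w=\EE[N_n^2]^{1/2}$, and put
\[
\widetilde N_t=\ell\int_1^{1+1/\ell}N_{t-s}ds,\qquad D_t=N_t-\widetilde N_t.
\]
The processes $D$, $\widetilde N'$ and $\eta$ vanish after $\tau+2$. By \eqref{mart} and Jensen's inequality,
\begin{equation}\label{norms}
\|D\|_n\le\sqrt{1+1/\ell}\;w,\quad\|\widetilde N'\|_n\le\sqrt\ell\,w,\quad\|\eta\|_n=w,\quad\EE[D_n^2]\le w^2.
\end{equation}
The process $A=S-y-W=\int b\,dt+L$ has square integrable variation, and $\EE[A_n|\cf_\tau]=N_n$. Moreover $\EE\int_0^n\widetilde N\,dA=0$ by \eqref{dm2}. Hence
\[
w^2=\EE[N_nA_n]=\EE\int_0^nN_tdA_t=\EE\int_0^nD_t(b_tdt+dL_t).
\]
To remove $dL$, let $\chi(z)=\frac12((1-z)^+)^2$. Since $\chi'(0)=-1$,
\[
d\chi(S)=\chi'(S)(dW+b\,dt)+\tfrac12\chi''(S)dt-dL.
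\]
Integrating $D\chi(S)$ by parts and taking expectations, we obtain
\begin{align*}
w^2={}&\EE\int_0^nD(1+\chi'(S))b\,dt-\EE[D_n\chi(S_n)]\\
&+\EE\int_0^n\Big\{\tfrac12\chi''(S)D-\chi(S)\widetilde N'+\chi'(S)\eta\Big\}dt.
\end{align*}
Here $0\le1+\chi'\le1$, and $\chi,\chi',\chi''$ are bounded by $1$ in modulus. The last integrand vanishes outside $\Gamma=\{t\le(\tau+2)\wedge n:S_t<1\}$. If $t<\tau$ and $S_t<1$, then \eqref{SM} gives $\beta_t\ge(\ell-5)/2\ge\ell/4$. So the expected length of $\Gamma$ is at most $2+16\|b\|_n^2/\ell^2$. The result now follows from \eqref{norms} and the Cauchy--Schwarz inequality.
\fproof

\begin{lemma}\label{near}
Let $Q_n\in\cq(x\sqrt n,n)$ satisfy $H_n(Q_n)=O(n)$, and keep $\ell$ fixed. Then
\[
\liminf_{n\to\infty}\frac1n\Big(\tfrac12\|b\one_{[\tau+2,n]}\|_n^2-\kappa\,\EE[n-\tau]\Big)\ge-\frac\kappa\ell.
\]
\end{lemma}

\noindent{Proof.}\quad Let $\rho$ be the first time after $\tau$ at which $M\ge\ell^2$, with $\rho=n$ if there is none. By the maximal inequality $Q_n(\rho<n)\le1/\ell$. So the expected length $z_n$ of the interval
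\[
J=\{t:\tau+2\le t<\rho\wedge(n-\sqrt n)\}
\]
satisfies $z_n\ge\EE[n-\tau]-n/\ell-\sqrt n-2$. Put $h_n=\frac12\|b\one_{[\tau+2,n]}\|_n^2$. It suffices to prove that $\liminf h_n/z_n\ge\kappa$ along any sequence for which $z_n/n$ is bounded away from $0$. We may assume that $h_n/z_n$ converges.

Draw $(\omega,t)$ from the probability measure $z_n^{-1}\one_{\{t\in J\}}Q_n(d\omega)dt$, and let $R_n$ be the law of $(S_{t+s})_{s\ge0}$. Since $\{t\in J\}\in\cf_t$, this process is reflected with drift $(b_{t+s})_{s\ge0}$. For the same reason $R_n$ satisfies \eqref{dm} for all pairs of times in $[1,\sqrt n]$. By Lemma \ref{ent} and Fubini's theorem,
\begin{equation}\label{Hs}
H_s(R_n)\le\frac1{2z_n}\EE\int_J\int_t^{t+s}b_v^2\,dv\,dt\le s\,\frac{h_n}{z_n}.
\end{equation}
On $J$ we have $S_t\le\ell^2+\beta_t$ by \eqref{SM}, so $\EE_{R_n}[S_0^2]$ is bounded. By \eqref{sko} and \eqref{Hs}, the laws $R_n$ are tight, and $\EE_{R_n}[S_s^2]$ is bounded for each $s$.

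Let $R$ be a limit point. Then $\EE_R[S_0^2]<\infty$. Testing against bounded continuous functions of the past, we see by uniform integrability that $R$ satisfies \eqref{dm} for $1\le s\le t$. Since $J$ is an interval, a shift by $s$ changes $R_n$ by at most $2s/z_n$ in total variation. So $R$ is shift invariant, and hence a stationary regime. The map $\nu\mapsto P_\nu$ is weakly continuous and relative entropy is jointly lower semicontinuous. Therefore \eqref{Hs} gives $\kappa\le h(R)\le\lim h_n/z_n$.
\fproof

\begin{lemma}\label{lower}
Let $Q_n\in\cq(x\sqrt n,n)$ satisfy $H_n(Q_n)=O(n)$. Then there are $M^n\in\cm(x)$, defined on $(\Omega,Q_n)$, such that
\[
I(M^n)\le H_n(Q_n)/n+o(1),\qquad\EE|S^{(n)}-M^n|_*\to0.
\]
\end{lemma}

\noindent{Proof.}\quad For fixed $\ell$ take the Brownian motion $W^{(n)}$ and
\[
M^n(t)=\frac{x}{x\sqrt n-\ell}\,(M_{nt\wedge\tau}-\ell).
\]
Its absorption time in \eqref{I} is $\tau/n$. By Lemmas \ref{far} and \ref{near},
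\[
I(M^n)=\frac1n\Big(\tfrac12\EE[N_n^2]+\kappa\,\EE[n-\tau]\Big)+o(1)\le\frac{H_n(Q_n)}n+\frac C{\sqrt\ell}+o(1),
\]
where $C$ does not depend on $\ell$. Since $S_t-M_t$ has mean $0$, \eqref{SM} gives
\[
\int_0^n\EE|S_t-M_t|dt\le2\sqrt n\,\|b\|_n=O(n).
\]
Also $S_n=M_n$ and $\EE|M_t-(M_{t\wedge\tau}-\ell)|=\ell$. Hence $\EE|S^{(n)}-M^n|_*\to0$ for each fixed $\ell$. It remains to let $\ell\to\infty$ sufficiently slowly with $n$.
\fproof

\subsection{The upper bound for the entropy}

Away from the floor we use a recent martingale increment as the drift, as in \cite{BD} and \cite{BZ}. Lemma \ref{noise} keeps the price off the floor until Lemma \ref{hold} takes over.

\begin{lemma}\label{upper}
Let $M\in\cm(x)$ and $\epsilon\in(0,1)$. For all large $n$ there is a process $X$, on an extension of the probability space, whose law belongs to $\cq(x\sqrt n,n)$, and such that
\[
\limsup_{n\to\infty}H_n(X)/n\le I(M)+2\epsilon,\qquad\EE|X^{(n)}-M|_*\to0.
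\]
\end{lemma}

\noindent{Proof.}\quad Take $y_0$ and $Q^y$ from Lemma \ref{hold}. Fix a new, small $\delta$, and put $\ell=y_0+K(\delta)$. With $\tau$ as in \eqref{I} and $x\sqrt n>\ell$, define
\[
W_t=\sqrt n\,W(t/n),\qquad M_t=\ell+(\sqrt n-\ell/x)M(t/n),\qquad\rho=(n\tau+1)\wedge n,
\]
and let $\{\ch_t\}$ be the rescaled filtration. With $U$ from Lemma \ref{noise}, put $X^0=\overline M+U$. Then $X^0_0=x\sqrt n$, $X^0\ge y_0$, and
\[
dX^0_t=dW_t+b_tdt,\qquad b=\overline M'-\overline W'+e,\qquad\EE[b_t|\ch_{t-1}]=0.
\]
On $\{\rho<n\}$ we have $\overline M_\rho=\ell$, so $X^0_\rho\in[y_0,y_0+2K]$. Conditionally on $\ch_n$, let $X^1$ have the law $Q^y$ with $y=X^0_\rho$. Put $X_t=X^0_t$ for $t\le\rho$ and $X_t=X^1_{t-\rho}$ for $t\ge\rho$.

We verify \eqref{dm}. Let $\xi(X)$ be a bounded function of the path up to $(s-1)^+$, and write
\[
X_t-X_s=\int_s^t\one_{\{v\le\rho\}}dX^0_v+\big(X^1_{(t-\rho)^+}-X^1_{(s-\rho)^+}\big).
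\]
The first term vanishes unless $\rho>s$, and then $\xi(X)=\xi(X^0)$. It is orthogonal to $\xi(X^0)$, because $\{v\le\rho\}\in\ch_{v-1}$. Given $\ch_\rho$, the variable $\xi(X)$ is a function of $X^1$ up to time $((s-\rho)^+-1)^+$. So it is orthogonal to the second term, by \eqref{dm} for $Q^y$.

The process $X$ is reflected with drift $b$ up to time $\rho$, followed by the drift of $Q^y$. Hence, by Lemmas \ref{ent} and \ref{hold},
\[
H_n(X)\le\tfrac12\|b\one_{[0,\rho]}\|_n^2+(\kappa+\epsilon)\EE[n-\rho]+C.
\]
By \eqref{mart} for the stopped martingale $M-W$,
\[
\|b\one_{[0,\rho]}\|_n\le r^{-1/2}\,\EE[(M_\rho-x\sqrt n-W_\rho)^2]^{1/2}+2\delta\sqrt n.
\]
The last expectation, divided by $n$, tends to $\EE[(M(\tau)-x-W(\tau))^2]$. This gives the entropy bound if $\delta$ is small enough.

For $nt\le\rho$, the difference $|X^{(n)}(t)-M(t)|$ is at most $C(1+\sup M)/\sqrt n$ plus the modulus of continuity of $M(\cdot)$ at $1/n$. This tends to $0$ in $L^1$. For $nt>\rho$ we have $M(t)=0$ and $\EE[X_{nt}|\ch_\rho]\le y_0+2K$. Hence $\EE|X^{(n)}-M|_*\to0$.
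\fproof

\noindent The two bounds give the first main theorem.

\begin{theorem}[The limiting problem]\label{main1}
In the market \eqref{floor} we have $V_\theta<\infty$ for all $\theta>0$, and for every claim $F$
\[
\lim_{\theta\to0}\theta V_\theta(F/\theta)=\inf_{M\in\cm(x)}\big\{I(M)-\EE[F(M)]\big\}.
\]
\end{theorem}

\noindent{Proof.}\quad By \eqref{dualf}, \eqref{mu} and Lemma \ref{upper}, the upper limit is at most the right side. In particular $V_\theta<\infty$ for small $\theta$, and by monotonicity for all $\theta$. Since $F$ is bounded, the minimisers $Q_n$ in \eqref{dualf} for $F/\theta$ satisfy $H_n(Q_n)=O(n)$. By Lemma \ref{lower}, \eqref{mu} and the uniform continuity of $F$,
\[
\theta V_\theta(F/\theta)\ge I(M^n)-\EE[F(M^n)]-o(1),
\]
which gives the lower limit.
\fproof

\section{The explicit solution and option prices}

For $F=0$ the limiting problem reduces to optimal stopping with a square root boundary, of the type solved by Shepp \cite{S}. We first check that \eqref{const} is meaningful. We have
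\[
g_2'=-2g_1,\quad g_1'(z)=-\Phi(-z),\quad g_1(-a)=\varphi(a)+a\Phi(a),\quad g_2(-a)=\Phi(a)+ag_1(-a).
\]
Since $0<\kappa<\frac12$, the first equation in \eqref{const} has a unique solution $a>0$, and it says that $c=a/g_1(-a)$. So $c<1$ by Jensen's inequality. The function $z+cg_1(z)$ is then strictly increasing and vanishes at $-a$, which determines $k>-a$. Finally, $f(z)=z^2+2\kappa-cg_2(z)$ satisfies $f(-a)=f'(-a)=0$ and $f''\ge2(1-c)$. Hence
\begin{equation}\label{fit}
z^2+2\kappa-cg_2(z)\ge(1-c)(z+a)^2.
\end{equation}

\begin{lemma}\label{stop}
We have $\inf_{\cm(x)}I=I(M^*)=j(x)$. If $M^n\in\cm(x)$ and $I(M^n)\to j(x)$, then $\EE|M^n-M^*|_*\to0$, where $M^*$ is built from the Brownian motion belonging to $M^n$.
\end{lemma}

\noindent{Proof.}\quad For $t<1$ and $z=y/\sqrt{1-t}$ define
\[
v(t,y)=\frac{1-t}2\begin{cases}cg_2(z);&z\ge-a,\\ z^2+2\kappa;&z<-a,\end{cases}\qquad v(1,y)=\tfrac12(y^-)^2.
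\]
This function is continuous. For $t<1$ it is $C^1$, with $v_{yy}$ bounded and piecewise continuous, and $v_t+\frac12v_{yy}=(\frac12-\kappa)\one_{\{z<-a\}}$. Let $M\in\cm(x)$ and $Y=k+W$. Put $D(t)=Y(t)+a\sqrt{1-t}$, and let $\Lambda(t)$ be the time that $D$ spends below $0$ up to time $t$. By the It\^o formula,
\[
\EE[v(\tau,Y(\tau))]=\tfrac12cg_2(k)+(\tfrac12-\kappa)\EE[\Lambda(\tau)].
\]
The variable $M(\tau)-Y(\tau)$ has mean $x-k=cg_1(k)$. Therefore
\[
I(M)+\tfrac12c^2g_1(k)^2=\EE\big[\tfrac12(M(\tau)-Y(\tau))^2+\kappa(1-\tau)\big].
\]
We subtract these identities. On $\{\tau<1\}$ we use $M(\tau)=0$ and \eqref{fit}. On $\{\tau=1\}$ we use that $(m-y)^2-(y^-)^2\ge(m-y^+)^2$ for $m\ge0$. This gives
\begin{equation}\label{gap}
\begin{split}
I(M)-j(x)\ge{}&(\tfrac12-\kappa)\EE[\Lambda(\tau)]+\tfrac{1-c}2\,\EE[(D(\tau)^+)^2;\tau<1]\\
&+\tfrac12\EE[(M(1)-Y(1)^+)^2;\tau=1].
\end{split}
\end{equation}
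In particular $I(M)\ge j(x)$.

The function $m(t,y)=y+c\,\EE[(y+W(1-t))^-]$ is space-time harmonic and strictly increasing in $y$. It vanishes for $y=-a\sqrt{1-t}$, and $m(1,y)=y$ for $y\ge0$. Hence
\begin{equation}\label{Mform}
M^*(t)=m(t\wedge\tau^*,Y(t\wedge\tau^*)).
\end{equation}
So $M^*\in\cm(x)$, with absorption time $\tau^*$. For $M^*$ both pointwise inequalities above are equalities and the right side of \eqref{gap} is $0$. Thus $I(M^*)=j(x)$.

Now let $I(M^n)\to j(x)$, and let $\tau_n$ be the absorption time of $M^n$. The three terms in \eqref{gap} tend to $0$, while the law of $Y$ does not depend on $n$. Almost surely, $\Lambda(1)>0$ on $\{\tau^*<1\}$ and $\min_{[0,1]}D>0$ on $\{\tau^*=1\}$. So the first two terms show that the probabilities of $\{\tau_n=1,\tau^*<1\}$ and $\{\tau_n<1,\tau^*=1\}$ tend to $0$. The third term then gives $M^n(1)-M^*(1)\to0$ in probability. Both variables are nonnegative with mean $x$, so by uniform integrability
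\[
\EE|M^n(1)-M^*(1)|=2\,\EE[(M^*(1)-M^n(1))^+]\to0.
\]
Since $M^n-M^*$ is a martingale, the result follows.
\fproof

\noindent We can now solve Problem \ref{prob}.

\begin{theorem}[Value and option prices at a floor]\label{main2}
In the market \eqref{floor}, with $j(x)$ and $M^*$ given by \eqref{const}--\eqref{answer}, we have
\[
\lim_{\theta\to0}\theta V_\theta=j(x)>0,\qquad\lim_{\theta\to0}\pi_\theta(F)=\EE[F(M^*)]\quad\text{for every claim }F.
\]
\end{theorem}

\noindent{Proof.}\quad The first limit follows from Theorem \ref{main1} and Lemma \ref{stop}. It is positive because $g_2\ge g_1^2>0$ and $0<c<1$. Let $Q^0_n$ and $Q^F_n$ be minimisers in \eqref{dualf} for $0$ and $F$. Using each of them as a competitor in the other problem, we get
\begin{equation}\label{sand}
\EE_{Q_n^0}[F(S^{(n)})]\le\pi_\theta(F)\le\EE_{Q_n^F}[F(S^{(n)})].
\end{equation}
For both laws $H(Q|P)$ lies between $V_\theta$ and $V_\theta+2\sup|F|$. So $H_n(Q)/n\to j(x)$, by \eqref{mu}. Lemmas \ref{lower} and \ref{stop} now give $\EE|S^{(n)}-M^*|_*\to0$ under both laws. Hence both sides of \eqref{sand} converge to $\EE[F(M^*)]$.
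\fproof

\begin{remark}
(i) By \eqref{Mform}, the volatility of $M^*$ before absorption is $1-c\,\Phi(-Y(t)/\sqrt{1-t})$. It is close to $1$ far from the floor and tends to $1-2\kappa$ at the floor. Formally, $\kappa=0$ would give absorbed Brownian motion. The value $\kappa=\frac12$ would give the Bass martingale with terminal value $(k+W(1))^+$, which does not reach the floor before time $1$. By Lemma \ref{kappa}, the limit is neither of these.\newline
(ii) Buy and hold is admissible, so the indifference prices satisfy put-call parity. The price limit therefore also holds for European calls.\newline
(iii) When $x\to0$ we have $k\to-a$ and $j(x)\to\kappa$.
\end{remark}

\section{The case of a level that can be crossed}

We now replace \eqref{floor} by the arithmetic version of the Brownian market in \cite{AO},
\begin{equation}\label{cross}
S(t)=x+\mu t+B(t)+\alpha L(t,y);\quad t\in[0,1],
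\end{equation}
where $L(t,y)$ is the local time of $B$ at the level $y$. The filtration is that of $B$, and $V_\theta$ and $\pi_\theta$ are defined as before.

\begin{theorem}\label{main3}
In the market \eqref{cross}, with $\alpha>0$ and $y\neq0$, we have
\[
0<\liminf_{\theta\to0}\sqrt\theta\,V_\theta\le\limsup_{\theta\to0}\sqrt\theta\,V_\theta<\infty,
\]
and $\pi_\theta(F)\to\EE[F(x+B)]$ for every claim $F$.
\end{theorem}

\noindent{Proof.}\quad After rescaling,
\[
dS=dX+\alpha dL+\mu_ndt,\qquad\mu_n=\mu/\sqrt n.
\]
Here $X$ is a $P$-Brownian motion started at $-y\sqrt n$, and $L$ is its local time at $0$. Lemma \ref{dual} holds with the same proof, the infimum being over the laws $Q$ of $X$ which satisfy \eqref{dm} and $H:=H(Q|P)<\infty$. For such a law write $dX=dW+b\,dt$. Throughout, $n$ is large.

\emph{Step 1: the upper bound.} Let $p_t$ be the density of $N(0,t)$. Given a Brownian motion $W$, define
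\[
\Xi_t=X_0+W_{t-1}+\int_0^tb_sds,\qquad b_t=-\mu_n-\alpha p_{t\wedge1}(\Xi_t).
\]
On $[0,1]$ this is an ordinary differential equation whose solution stays within a bounded distance of $X_0$, and hence away from $0$. Afterwards the coefficient is Lipschitz. So $\Xi$ exists and $b$ is bounded, uniformly in $n$.

Put $X_t=\Xi_t+W_t-W_{t-1}$. Given $W$ up to time $(t-1)^+$, the law of $X_t$ is $N(\Xi_t,t\wedge1)$. As in \cite{AO}, the conditional mean of $dL_t$ is therefore $p_{t\wedge1}(\Xi_t)dt$. Indeed, $L$ is the $L^1$ limit of $\frac1{2\epsilon}\int\one_{\{|X|<\epsilon\}}dt$ because $b$ is bounded. Hence the law of $X$ satisfies \eqref{dm}, and
\[
H\le\tfrac12\|b\|_n^2\le C+C\,\EE\int_1^n\alpha p_1(\Xi_t)dt\le C\sqrt n+C\,\EE|\Xi_n-\Xi_1|.
\]
Let $f'=e^{2\alpha\Phi}$, so that $1\le f'\le e^{2\alpha}$. For $t\ge1$ we have $df(\Xi_t)=f'(\Xi_t)(dW_{t-1}-\mu_ndt)$. So $\EE|\Xi_n-\Xi_1|\le C\sqrt n$, and $V_\theta\le C\sqrt n$.

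\emph{Step 2: estimates for every admissible $Q$.} For integers $0\le i<n$, let $E_i$ be the event that $X$ visits $[-1,1]$ during $[i,(i+1)\wedge n]$, and let $\rho_i$ be the time of the first such visit. For $i+3\le n$ put
\[
\xi_i=\one_{\{|X_{i+1}|\le1\}}(S_{i+3}-S_{i+2}).
\]
By \eqref{dm}, $\EE_Q[\xi_i;E_i]=0$. Under $P$, given $X_{i+1}=z\in[-1,1]$, the increment $S_{i+3}-S_{i+2}$ has uniformly bounded exponential moments. Its mean $\mu_n+\alpha\int_1^2p_t(z)dt$ is bounded below by a positive constant. Moreover $P(|X_{i+1}|\le1\,|\,\cf_{\rho_i})\ge\Phi(2)-\frac12$ on $E_i$. So there are constants $\epsilon,\epsilon'>0$ such that
\[
\ln\EE_P[e^{-\epsilon\xi_i}|\cf_{\rho_i}]\le-\epsilon'\quad\text{on }E_i.
\]
Lemma \ref{ent} (iii) gives $\epsilon'Q(E_i)\le\frac12\EE_Q\int_i^{i+3}b_t^2dt$.

Write $\Delta_i$ for the increment over $[i,(i+1)\wedge n]$. Then $\Delta_iL=0$ outside $E_i$, and $\EE_P[\exp((\Delta_iL)^2/4)|\cf_{\rho_i}]\le\sqrt2$ on $E_i$. Using Lemma \ref{ent} (iii) again and summing over $i$, we obtain
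\begin{equation}\label{visits}
\sum_iQ(E_i)+\sum_i\EE_Q[(\Delta_iL)^2]\le C(H+1),\qquad\text{and hence}\quad\EE_Q[L_n]\le C(H+1).
\end{equation}
Let $A=S-S_0-W=\int(b+\mu_n)dt+\alpha L$. By \eqref{dm}, increments of $A$ within nonadjacent blocks are orthogonal. Hence
\begin{equation}\label{A}
\EE_Q[A_t^2]\le3\sum_i\EE_Q[(\Delta_iA_{\cdot\wedge t})^2]\le C(H+1);\quad t\le n.
\end{equation}
By Step 1 the laws in \eqref{sand} have $H=O(\sqrt n)$. So $\EE|S^{(n)}-x-W^{(n)}|_*\to0$ under both of them, which proves the statement about prices.

\emph{Step 3: the lower bound.} Let $\psi(0)=0$ and $\psi'(z)=\max(-1,\min(z,1))$. By the It\^o formula, and by \eqref{dm2} with $u_t=\psi'(X_{t-1})$,
\begin{align*}
&\EE_Q[\psi(X_n)]-\psi(X_0)+\mu_n\EE_Q\int_0^n\psi'(X_{t-1})dt\\
&=\EE_Q\int_0^n\Big\{\tfrac12\one_{\{|X_t|<1\}}+(\psi'(X_t)-\psi'(X_{t-1}))b_t\Big\}dt-\alpha\,\EE_Q\int_0^n\psi'(X_{t-1})dL_t.
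\end{align*}
For $t\in[i,i+1]$ the expression in braces vanishes outside $E_{i-1}\cup E_i$, where $E_{-1}=\emptyset$. By \eqref{visits} and the Cauchy--Schwarz inequality, the right side is at most $C(H+1)$.

Suppose that $H=o(\sqrt n)$ along some sequence. Put $Z(t)=-y+W^{(n)}(t)-\mu t$. By \eqref{visits} and \eqref{A}, $X^{(n)}(t)-Z(t)\to0$ in $L^1$, uniformly in $t$. So the left side, divided by $\sqrt n$, tends to
\[
\EE|Z(1)|-|y|+\mu\,\EE\int_0^1\mathrm{sgn}(Z(t))dt.
\]
By Tanaka's formula this is the expected local time of $Z$ at $0$, which is positive. This contradiction proves the lower bound.
\fproof

\section{Appendix}

Here we prove Lemma \ref{dual}. The gains $G=\int u\,dS$, $u\in\mathcal A_\theta$, form a linear space. They have all exponential moments under $P$, so they are integrable under every $Q$ with $H(Q|P)<\infty$. Write $F$ for $F(S^{(n)})$, and let $P^G$ have $P$-density proportional to $e^{F-G}$. Then
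\[
\mathcal L(G,Q):=H(Q|P)+\EE_Q[G-F]=H(Q|P^G)-\ln\EE_P[e^{F-G}].
\]
Hence $V_\theta(F)=\sup_G\min_Q\mathcal L(G,Q)$, where $Q$ runs over the laws of finite entropy.

The function $\mathcal L$ is affine in $G$ and convex in $Q$. Its sublevel sets in $Q$ are those of a relative entropy, so they are weakly compact in $L^1(P)$. Under these conditions the lopsided minimax theorem (Aubin \& Ekeland \cite{AE}, Section 6.2) allows us to exchange the supremum and the infimum. Now $\sup_G\EE_Q[G]$ is $0$ if $Q$ satisfies \eqref{dm} and $+\infty$ otherwise. This gives \eqref{dualf}. The sublevel sets of $\sup_G\mathcal L(G,\cdot)$ are again weakly compact, so a finite infimum is attained.
\fproof

\end{document}
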